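# Sharp Smoothness Thresholds for Flows and Optimal Feedbacks of Compositional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Gong bounded the complexity of neural networks that approximate flows and optimal feedbacks of systems built from low dimensional nodes. How far these bounds can be improved depends on how much structure the solutions retain. We study this question for nodes with at most $k$ inputs and $m$ derivatives. If $d\ge km$, every function of $d$ variables with smoothness $s>md/k$ is exactly a component of the time-one map of such a system, and the threshold cannot be lowered. Thus Vitushkin's necessary condition for finite compositions becomes sufficient, apart from the endpoint, after one integration. If $k<d<km$, we prove a lower bound beyond Vitushkin's, so the condition $d\ge km$ is also sharp. For optimal feedbacks of strongly convex problems, the threshold in dimension $d\ge km$ is exactly $(m-1)d/k$. Any improvement of the bounds of Kang and Gong must therefore apply to all functions above these thresholds, whatever the network model.

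## 1 Introduction

Compositional structure is a leading explanation for the success of neural networks on high dimensional dynamical systems. Kang and Gong [1] made this explanation quantitative. Suppose a vector field is computed by a finite graph whose nonlinear nodes have at most $k$ inputs and $m$ derivatives, and put $r=k/m$. They show that accuracy $\epsilon$ is reached with $O(\epsilon^{-r})$ neurons for the vector field, $O(\epsilon^{-r-1})$ for its flow, and $O(\epsilon^{-4r-5})$ for the optimal feedback of a convex control problem built from such nodes [1, Theorems 2, 4 and 6]. Transport equations are treated in a similar spirit in [2], and the convexity hypothesis is examined in [3]. By comparison, $O(\epsilon^{-d/s})$ neurons suffice for an unstructured function of $d$ variables with $s$ derivatives [4].

What remains of the structure once the equation is solved is left open in [1]. If solutions kept some trace of the small nodes, better theorems might exploit it. A lower bound on the number of neurons cannot settle this for all activations, because some smooth activations give universal networks of fixed size [5].

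In this paper, we ask instead which unstructured classes are already contained among flows and feedbacks. The contributions are as follows. 1) We construct a system with $O(kd)$ nodes, only one of which depends on the target, whose time-one map reproduces any $f\in C^s([0,1]^d)$ with $s>m\max\{d/k,m\}$ (Theorem 1). Every $C^\infty$ function arises from a system with univariate $C^\infty$ nodes. 2) We prove that no state dimension or number of nodes brings the threshold below $md/k$, and that the threshold is strictly larger when $k<d<km$ (Theorem 2). 3) We prove that optimal control lowers the threshold to exactly $(m-1)d/k$ when $d\ge km$ (Theorem 3). The resulting limits on neural network bounds are stated in Corollary 2.

## 2 Composition vs. integration: what is the difference?

Kolmogorov [6] wrote every continuous function as a finite sum $\sum_q\Phi_q(\sum_i\psi_{qi}(x_i))$. Sprecher [7] used shifts of one inner function, and Fridman [8] made the inner functions Lipschitz. Smoothness is a real obstacle. Vitushkin [9] proved that some $C^s$ function of $d$ variables is not a composition of $C^m$ functions of $k$ variables if $d/s>k/m$; the proof by metric entropy is in [10]. Moreover, finite sums with fixed $C^1$ inner functions miss some analytic functions of two variables [11]. Recent variants transfer smoothness to an outer function on a Cantor set [12], or obtain $C^2$ components at the price of exactness [13].

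We replace the finite sum by one integral:
$$f(\mathbf x)=\int_0^1 w(t)\,\Phi\Big(b(t)\mathbf 1+\sum_{i=1}^d\boldsymbol\psi_i\big(a(t)x_i+b(t)\big)\Big)dt. \tag{1}$$
Here $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. The functions $\boldsymbol\psi_i:\mathbb R\to\mathbb R^k$ and $\Phi:\mathbb R^k\to\mathbb R$ are $C^m$, and only $\Phi$ depends on $f$.

Why does this help? On a grid with $N^d$ cells, we send each cell to its own address in a bounded part of $\mathbb R^k$, where $\Phi$ stores a coefficient of $f$. Addresses are $N^{-d/k}$ apart, so a $C^m$ function can store coefficients of size $N^{-md/k}$. The address map is a staircase, and its steps are low enough to be smoothed when $N^{-d/k}\le N^{-m}$, that is, when $d\ge km$. The smoothed map is wrong on some cells. Time allows us to shift the grid as often as needed and to visit every scale.

The closest results on flows that we know are the flow-induced spaces of E, Ma and Wu [14] and the work of Cheng, Li, Lin and Shen [15]. The latter shows that sufficiently smooth maps are, up to linear input and output maps, uniform limits of ReLU flows with a fixed horizon. To our knowledge, exact representation by a finite graph of $C^m$ nodes, and the thresholds for it, are new.

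Several tools are borrowed. Shifted grids and digit interleaving come from [6, 7, 12], and smooth staircases from Whitney [16]. Products obtained as mixed differences appear in [17], and flows that execute steps in succession in [18]. The lower bound combines the entropy method [10], the use of level sets [11], the idea of Yomdin's quantitative Sard theorem [19], and a covering argument of Zhang [20].

Section 3 develops these tools. Sections 4 and 5 apply them to differential equations and optimal control.

## 3 Compositional systems and their building blocks

### 3.1 Definitions and notations

Fix integers $d>k\ge1$ and $m\ge1$, and put
$$I=[0,1],\qquad r=k/m,\qquad D=\max\{d,km\},\qquad \beta=D/k .$$
For $s>0$, the space $C^s(I^d)$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Its norm is $\|f\|$. We write $\|g\|_m$ for the largest sup norm of a derivative of $g$ of order at most $m$. The unit vectors of $\mathbb R^k$ are $\mathbf e=\mathbf e_1,\dots,\mathbf e_k$. Positive constants $C,c$ may depend on $d,k,m,s$.

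As in [1], a compositional function is given by a finite directed acyclic graph. Its nodes are scalar functions on cubes, and the range of each lies in the interior of the domains of its successors. Nodes that are not affine are called general. The function has *type $(k,m)$* if each general node has at most $k$ inputs and lies in $W^{m,\infty}$.

Globally defined nodes can always be restricted to suitable cubes, chosen layer by layer. A product needs only two univariate general nodes, since $4uv=(u+v)^2-(u-v)^2$.

**Definition 1** (Flow). A function $f:I^d\to\mathbb R$ is a *$(k,m)$-flow* if $f(\mathbf x)=\lambda(\boldsymbol\phi(T;\iota(\mathbf x)))$. Here $\iota$ and $\lambda$ are affine, and $\boldsymbol\phi$ is the flow of a vector field of type $(k,m)$ in any finite dimension. The trajectories must stay in the domain of the field.

**Definition 2** (Feedback). Let $m\ge2$. Consider $\dot{\mathbf z}=\mathbf F(\mathbf z,\mathbf u)$, with $\mathbf u$ constant on each of $N_t$ equal parts of $[0,T]$. Collect its values in $U$, and let $J(\mathbf z_0,U)=\Psi(\mathbf z(T))$. Assume that $\mathbf F$ and $\Psi$ have type $(k,m)$ with $C^2$ nodes. Let $\iota,\lambda$ be affine and let $\mathcal U$ be a closed ball. Suppose that on $\iota(I^d)\times\mathcal U$ the trajectories stay in the domains, the Hessian of $J$ in $U$ is positive definite, and the minimizer $U^*(\mathbf z_0)$ is interior to $\mathcal U$. Then $\lambda(U^*(\iota(\mathbf x)))$ is a *$(k,m)$-feedback*.

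These are the settings of Theorems 4 and 6 in [1].

**Definition 3** (Unit). A *unit* is a pair $(g,\mathbf h)$ with $g\in C^\infty(\mathbb R^k)$ and $\mathbf h(\mathbf x)=\sum_i\mathbf h_i(x_i)$, where $\mathbf h_i\in C^\infty(\mathbb R;\mathbb R^k)$. Its value is $g(\mathbf h(\mathbf x))$, and $\|\mathbf h\|_m=\sum_i\|\mathbf h_i\|_m$. *Rescaling by* $\rho\in(0,1]$ replaces it by $(g(\cdot/\rho),\rho\mathbf h)$.

Rescaling preserves the value. It multiplies $\|\mathbf h\|_m$ by $\rho$ and $\|g\|_m$ by at most $\rho^{-m}$.

### 3.2 Some properties of smooth functions

The first proposition is a standard multiscale expansion.

**Proposition 1.** *Every $f\in C^s(I^d)$ is a uniformly convergent sum $\sum_{j\ge0}f_j$ with $|f_j|\le C2^{-sj}\|f\|$. With $N=2^j$, the function $f_j$ is a sum of at most $C$ expressions*
$$\sum_{\mathbf n\in\{0,\dots,N\}^d}c_{\mathbf n}\prod_{i=1}^d\varphi_i(Nx_i-n_i),\qquad |c_{\mathbf n}|\le CN^{-s}\|f\|. \tag{2}$$
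*The $c_{\mathbf n}$ are linear in $f$. The $\varphi_i$ belong to a fixed finite set of $C^\infty$ functions supported in $[-1,1]$ and bounded by $1$.*

*Proof.* Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_n\chi(u-n)=1$. Let $\chi_{j,\mathbf n}=\prod_i\chi(2^jx_i-n_i)$, and let $T_{j,\mathbf n}$ be the Taylor polynomial of $f$ at $2^{-j}\mathbf n$ of degree $\lceil s\rceil-1$. Then $S_j=\sum_{\mathbf n}T_{j,\mathbf n}\chi_{j,\mathbf n}$ is within $C2^{-sj}\|f\|$ of $f$. Put $f_0=S_0$ and
$$f_j=S_j-S_{j-1}=\sum_{\mathbf n,\mathbf n'}(T_{j,\mathbf n}-T_{j-1,\mathbf n'})\chi_{j,\mathbf n}\chi_{j-1,\mathbf n'} .$$
A nonzero term has $\mathbf n-2\mathbf n'\in\{-2,\dots,2\}^d$. In the variable $\mathbf u=N\mathbf x-\mathbf n$, its two polynomials are within $CN^{-s}\|f\|$ of $f$ on a unit cube adjacent to the origin. Their difference therefore has coefficients of that order. Group the terms by monomial and by $\mathbf n-2\mathbf n'$. This gives (2), with factors $u^\alpha\chi(u)\chi((u+p)/2)$, $|p|\le2$, or $u^\alpha\chi(u)$ when $j=0$. ♦

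The next proposition is the main construction. It represents a level with $2^{dj}$ coefficients by a number of units polynomial in $j$.

**Proposition 2.** *Let $\delta_j=2^{-\beta j-d}/(4d+4)$. There is a family $\mathcal E_j$ of at most $C(j+1)^{d+1}$ units such that*
$$\frac{\partial}{\partial y}\sum_{(g,\mathbf h)\in\mathcal E_j}g\big(\mathbf h(\mathbf x)+y\mathbf e\big)=f_j(\mathbf x),\qquad \mathbf x\in I^d,\ |y|\le\delta_j, \tag{3}$$
$$\|g\|_m\le C2^{((m-1)\beta-s)j}\|f\|,\qquad \|\mathbf h\|_m\le C(j+1)^{m+1}. \tag{4}$$
*Each $\mathbf h$ is independent of $f$, and each $g$ is linear in $f$. Consequently, with $g^\sharp=(g(\cdot+\delta_j\mathbf e)-g)/\delta_j$,*
$$f_j=\sum_{(g,\mathbf h)\in\mathcal E_j}g^\sharp\circ\mathbf h,\qquad \|g^\sharp\|_m\le C2^{(m\beta-s)j}\|f\|. \tag{5}$$

*Proof.* It suffices to treat one expression (2). Write $\delta=\delta_j$ and $M=2dj+1$. Let $\mathcal L$ be the set of integers $l\ge0$ with $2^l\le N/(4M)$. It has at most $j$ elements.

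*Splitting the indices.* For $0\le p<M$, call $n\in\{0,\dots,N\}$ *$p$-good* if
$$\operatorname{dist}\big(2^l(n/N+p/M),\mathbb Z\big)\ge 1/(2M)\quad\text{for all }l\in\mathcal L .$$
Fix $n$ and $l$. Since $M$ is odd, the $M$ numbers $2^l(n/N+p/M)$ are equally spaced modulo $1$, so at most one $p$ violates the inequality. As $M>dj$, every $\mathbf n$ has a $p$ for which all its coordinates are $p$-good.

A *box* is a product $X_1\times\dots\times X_d$ in which, for a common $p$, each $X_i$ consists of the $p$-good indices in one residue class modulo $8M$. At most $M(8M)^d$ boxes cover all indices. Assign each $\mathbf n$ to one box containing it. From now on fix a box, and set $c_{\mathbf n}=0$ for indices not assigned to it.

*Addresses.* Choose a smooth $2$-periodic function $\Theta$ with $\|\Theta\|_m\le CM^m$ that equals $\lfloor u\rfloor\bmod 2$ whenever $\operatorname{dist}(u,\mathbb Z)\ge1/(4M)$. Define
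$$\mathbf A_i(x)=\sum_{l\in\mathcal L}2^{-D\lfloor l/k\rfloor-i}\,\Theta\big(2^l(x+p/M)\big)\,\mathbf e_{1+(l\bmod k)},\qquad \mathbf A(\mathbf x)=\sum_i\mathbf A_i(x_i).$$
Because $D\ge km$, the coefficient of the $l$-th term is at most $2^D2^{-ml}$. Hence $\|\mathbf A_i\|_m\le CjM^m$.

If $n\in X_i$ and $|x-n/N|\le1/N$, then $|2^lx-2^ln/N|\le1/(4M)$ for $l\in\mathcal L$. So $\mathbf A_i$ is constant on this interval, and the values of $\Theta$ there are binary digits of $n/N+p/M\in[0,2)$.

Suppose $n\ne n'$ lie in $X_i$. Then $N\ge|n-n'|\ge 8M$, so $\mathcal L\neq\emptyset$, and $2^{-\max\mathcal L}<8M/N\le|n-n'|/N$. Their digits therefore differ at some $l\in\mathcal L$. In each coordinate of $\mathbf A$, the exponents $D\lfloor l/k\rfloor+i$ are distinct integers, since $d\le D$, and they are at most $\beta j+d$. It follows that the points $\mathbf A(\mathbf n/N)$, for $\mathbf n$ in the box, are separated by at least $2^{-\beta j-d}=(4d+4)\delta$ in the maximum norm.

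*Reading the coefficients.* Choose $\Gamma\in C^\infty(\mathbb R^k)$ supported in $\{|\mathbf u|_\infty<2d+2\}$ and equal to $u_1^{d+1}/(d+1)!$ on $\{|\mathbf u|_\infty\le d+1\}$. Put
$$g(\mathbf y)=\delta\sum_{\mathbf n\in X_1\times\dots\times X_d}c_{\mathbf n}\Gamma\Big(\frac{\mathbf y-\mathbf A(\mathbf n/N)}{\delta}\Big),\qquad v_i(x)=\sum_{n\in X_i}\varphi_i(Nx-n).$$
In each sum the supports are disjoint. Thus $\|g\|_m\le C\delta^{1-m}N^{-s}\|f\|$ and $|v_i|\le1$. Also $\|\delta v_i\|_m\le C\delta N^m\le C$, because $\beta\ge m$. Consider
$$R(\mathbf x,y)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,g\Big(\mathbf A(\mathbf x)+\Big(y+\delta\sum_{i\in S}v_i(x_i)\Big)\mathbf e\Big).$$
This has the form of the sum in (3), with $2^d$ units satisfying (4).

If some $v_i(x_i)=0$, the terms of $R$ cancel in pairs, whatever $\mathbf A(\mathbf x)$ is. In this case the part of (2) belonging to the box also vanishes.

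Otherwise there is a unique $\mathbf n$ in the box with $|N\mathbf x-\mathbf n|_\infty\le1$, and $\mathbf A(\mathbf x)=\mathbf A(\mathbf n/N)$. For $|y|\le\delta$ we get
$$\partial_yR=\frac{c_{\mathbf n}}{d!}\sum_S(-1)^{d-|S|}\Big(\frac y\delta+\sum_{i\in S}v_i(x_i)\Big)^d=c_{\mathbf n}\prod_iv_i(x_i).$$
The last equality holds because the alternating sum retains only the monomials containing every $v_i$. Summing over boxes proves (3). Integrating (3) over $0\le y\le\delta$ gives (5). ♦

### 3.3 Storing infinitely many units in finitely many nodes

A sequence is *rapidly decreasing* if it is $O(\nu^{-p})$ for every $p$. For $\nu\ge1$, let $\Delta_\nu$ be the middle third of $[1-1/\nu,\,1-1/(\nu+1)]$.

**Proposition 3.**

1. *If $(\gamma_\nu)$ is rapidly decreasing, some function in $C^\infty(\mathbb R)$ equals $\gamma_\nu$ on each $\Delta_\nu$. Another vanishes outside $\bigcup\Delta_\nu$ and has integral $\gamma_\nu$ over each $\Delta_\nu$.*
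2. *Let $0<\ell_\nu\le1$ be rapidly decreasing, and let the units $(g_\nu,\mathbf h_\nu)$ satisfy*
$$\ell_\nu^{-m-1}\big(\|g_\nu\|_m+\|\mathbf h_\nu\|_m\big)\to0. \tag{6}$$
*There are $a,b\in C^\infty$ and $\boldsymbol\psi_i,\Phi\in C^m$ such that $\mathbf Y(t,\mathbf x)=b(t)\mathbf 1+\sum_i\boldsymbol\psi_i(a(t)x_i+b(t))$ satisfies*
$$a(t)=\ell_\nu,\qquad \Phi\big(\mathbf Y(t,\mathbf x)+\ell_\nu y\mathbf e\big)=\ell_\nu^{-1}g_\nu\big(\mathbf h_\nu(\mathbf x)+y\mathbf e\big) \tag{7}$$
*for $t\in\Delta_\nu$, $\mathbf x\in I^d$ and $|y|\le1$. Only $\Phi$ depends on the $g_\nu$. It does so linearly, and $\|\Phi\|_m\le C\sup_\nu\ell_\nu^{-m-1}\|g_\nu\|_m$, with $C$ independent of the $g_\nu$. If (6) holds for every $m$, all these functions are $C^\infty$.*

*Proof.* For part 1, add bump functions with disjoint supports, scaled to the intervals. Their derivatives of each order grow polynomially in $\nu$, so the series converges in every $C^p$.

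For part 2, let $K=1+\sup_\nu\|\mathbf h_\nu\|_0$. Choose $\zeta\in C_c^\infty(-2K,2K)$ equal to $1$ on $[-K,K]$, and let $Z(\mathbf y)=\prod_i\zeta(y_i)$. The sequence $p_\nu=2K\ell_\nu+4K\sum_{\mu>\nu}\ell_\mu$ is rapidly decreasing, and the intervals $(p_\nu-2K\ell_\nu,\,p_\nu+2K\ell_\nu)$ are disjoint. Define
$$\boldsymbol\psi_i(u)=\sum_\nu\ell_\nu\,(\zeta\mathbf h_{\nu,i})\Big(\frac{u-p_\nu}{\ell_\nu}\Big),\qquad \Phi(\mathbf y)=\sum_\nu\ell_\nu^{-1}(Zg_\nu)\Big(\frac{\mathbf y-p_\nu\mathbf 1}{\ell_\nu}\Big).$$
The terms have disjoint supports, and their $C^m$ norms tend to zero by (6). So both series converge in $C^m$. By part 1, choose $a=\ell_\nu$ and $b=p_\nu$ on $\Delta_\nu$. There $\mathbf Y=p_\nu\mathbf 1+\ell_\nu\mathbf h_\nu(\mathbf x)$, which gives (7). ♦

If $\|g_\nu\|_m+\|\mathbf h_\nu\|_m\le C\exp(-c\nu^{1/(d+2)})$, then (6) holds with $\ell_\nu=\exp(-\log^2\nu)$.

### 3.4 Some counting estimates

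Let $N$ be a power of two. Divide $I^d$ into $N^d$ *cells* $Q$ of side $1/N$, and let $\mathcal A_Nf$ be the vector of averages of $f$ over the cells.

**Proposition 4.** *Let $\mathcal F\subset C(I^d)$. Suppose that, as $N\to\infty$, the set $\mathcal A_N\mathcal F$ is covered by $\exp(o(N^d))$ sets of diameter $o(N^{-s})$ in the maximum norm. Then $\mathcal F\cap C^s(I^d)$ is nowhere dense in $C^s(I^d)$.*

*Proof.* Let $\varphi_Q$ be the copy in $Q$ of a fixed smooth nonnegative bump. Any ball of $C^s$ with center $f_0$ contains all the functions $f_0+cN^{-s}\sum_Q\pm\varphi_Q$, with $c$ independent of $N$. Their $2^{N^d}$ vectors of averages are $c'N^{-s}$-separated. So the ball cannot lie in the closure of $\mathcal F$. ♦

We use the Remez inequality of Brudnyi and Ganzburg [21]. If $K\subset\mathbb R^d$ is a convex body, $E\subset K$ is measurable, and $p$ is a polynomial of degree at most $l$, then
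$$\sup_K|p|\le(4d|K|/|E|)^l\sup_E|p|. \tag{8}$$

**Proposition 5.** *Let $m\ge2$, and let $\mathbf y:I^d\to\mathbb R^k$ satisfy $\|\mathbf y\|_m\le B$. Partition $\mathbb R^k$ into a grid of cubes $P$ of side $\delta$. Let $M\le N$ be a power of two with $(M/N)^m\le\delta$, and put $\theta=M^{-(d-k)/(4km)}$. Then at most $C_B\theta^2N^d$ cubes $P$ satisfy*
$$|\{\mathbf x\in Q:\mathbf y(\mathbf x)\in P\}|\ge\tfrac12\theta|Q|\quad\text{for some cell }Q. \tag{9}$$

*Proof.* Group the cells into blocks of side $M/N$. It suffices to show that each block accounts for at most $C\theta^2M^d$ cubes. On a block, $\mathbf y$ is within $C\delta$ of a polynomial map $\mathbf p$ of degree $m-1$.

Call a cell *flat* if it satisfies (9) for some $P$. On a flat cell, (8) shows that $\mathbf p$ stays within $C\delta\theta^{-(m-1)}$ of the center of $P$. Markov's inequality then gives $|\nabla\mathbf p|\le CN\delta\theta^{-(m-1)}$ on the cell.

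Each flat cell accounts for at most $2/\theta$ cubes. If the block has fewer than $\theta^3M^d$ flat cells, we are done. Otherwise apply (8) to $\nabla\mathbf p$, with $E$ the union of the flat cells. On the whole block,
$$|\nabla\mathbf p|\le CN\delta\,\theta^{-(m-1)-3(m-2)}=CN\delta\,\theta^{7-4m}.$$
The image of the block under $\mathbf y$ thus has diameter at most $CM\delta\theta^{7-4m}$. The number of cubes it meets is at most $CM^k\theta^{7k-4km}=CM^d\theta^{7k}\le C\theta^2M^d$. ♦

The last estimate is the perceptron covering argument [20].

**Proposition 6.** *Let $\mathbf a_1,\dots,\mathbf a_n$ have Euclidean norm at most $\alpha$. There is a set of at most $(2n+1)^{(R\alpha/\epsilon)^2}$ vectors that contains, for every $\boldsymbol\xi$ with $|\boldsymbol\xi|_2\le R$, a vector $\boldsymbol\xi'$ with $\max_i|\mathbf a_i^T(\boldsymbol\xi-\boldsymbol\xi')|\le\epsilon$.*

*Proof.* Start from $\boldsymbol\xi'=0$. While some $i$ violates the bound, add $\pm\epsilon\alpha^{-2}\mathbf a_i$ to $\boldsymbol\xi'$, with the sign of $\mathbf a_i^T(\boldsymbol\xi-\boldsymbol\xi')$. Each step lowers $|\boldsymbol\xi-\boldsymbol\xi'|_2^2$ by at least $\epsilon^2/\alpha^2$. There are at most $(R\alpha/\epsilon)^2$ steps, and the signed indices determine $\boldsymbol\xi'$. ♦

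## 4 Ordinary differential equations

Formula (1) says that $f(\mathbf x)=z(1)$ for the system
$$\dot{\mathbf x}=0,\qquad \dot\tau=1,\qquad \dot z=w(\tau)\Phi(\mathbf Y(\tau,\mathbf x)),\qquad \tau(0)=z(0)=0. \tag{10}$$
Its general nodes are $a,b,w,\Phi$, the $kd$ components of the $\boldsymbol\psi_i$, and $2d+2$ squares. All except $\Phi$ are univariate.

**Theorem 1.**

1. *Let $s>m\max\{d/k,m\}$. There are $a,b,w\in C^\infty(\mathbb R)$, $\boldsymbol\psi_i\in C^m(\mathbb R;\mathbb R^k)$, and a bounded linear map $f\mapsto\Phi$ from $C^s(I^d)$ to $C^m(\mathbb R^k)$, such that (1) holds on $I^d$. In particular, every $f\in C^s(I^d)$ is a $(k,m)$-flow.*
2. *Every $f\in C^\infty(I^d)$ has a representation (1) with $k=1$ in which $a,b,w,\psi_i,\Phi$ are all $C^\infty$. Here all of them may depend on $f$.*

*Proof.* For part 1, let $\eta=(s-m\beta)/(m+1)>0$. Take the units $(g^\sharp,\mathbf h)$ in (5), and rescale those of level $j$ by $2^{-\eta j}$. For $\|f\|\le1$, both norms are then at most $C(j+1)^{m+1}2^{-\eta j}$.

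List the units level by level as $(g_\nu,\mathbf h_\nu)$. A unit of level $j$ has $\nu\le C(j+1)^{d+2}$, so its norms are at most $C\exp(-c\nu^{1/(d+2)})$. Apply Proposition 3, and choose $w$ vanishing outside $\bigcup\Delta_\nu$ with $\int_{\Delta_\nu}w=\ell_\nu$. By (7),
$$\int_0^1w\,\Phi(\mathbf Y)\,dt=\sum_\nu g_\nu(\mathbf h_\nu(\mathbf x))=\sum_jf_j(\mathbf x)=f(\mathbf x).$$
Linearity and boundedness follow from Propositions 2 and 3.

For part 2, extend $f$ to a smooth periodic function. Write $f=\sum_\nu c_\nu\cos(\boldsymbol\xi_\nu^T\mathbf x+\theta_\nu)$, where $|\boldsymbol\xi_\nu|\le C\nu$ and $(c_\nu)$ is rapidly decreasing. Choose $0\le M_\nu\to\infty$ with $|c_\nu|\le C_f(\nu+1)^{-M_\nu^2}$. Put $\rho_\nu=(\nu+1)^{-M_\nu}$ and $\ell_\nu=(\nu+1)^{-\sqrt{M_\nu}}$. With a fixed $\varphi\in C_c^\infty$ equal to the identity on $I$, take
$$h_{\nu,i}=\rho_\nu\xi_{\nu,i}\varphi,\qquad g_\nu(y)=c_\nu\cos(y/\rho_\nu+\theta_\nu).$$
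Then (6) holds for every $m$, and we conclude as before. ♦

We turn to lower bounds. Recall that a meager set is a countable union of nowhere dense sets. By Baire's theorem, its complement in $C^s(I^d)$ is dense.

**Theorem 2.** *The $(k,m)$-flows in $C^s(I^d)$ form a meager set in each of the following cases.*

1. *$s<md/k$.*
2. *$k<d<km$ and $s<md/k+\eta_0$, where*
$$\eta_0=\frac{(km-d)(d-k)}{8k^2m(k+2m)}.$$

**Remark 1.** Part 1 is the classical entropy argument. Part 2 goes beyond it: a single node already has enough entropy for $C^s(I^d)$ when $s>md/k$. The obstruction is that smooth node inputs cannot retrieve most of that information.

*Proof of Theorem 2.* Rescale time so that $T=1$. Extend each general node to a compactly supported function $g_v\in W^{m,\infty}(\mathbb R^k)$, and merge the affine nodes. The input $\mathbf y_v$ of node $v$ is then affine in the state and in the outputs of earlier nodes. The vector field is affine in the state and in all node outputs.

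Let $\mathcal K$ be the set of such systems with a fixed state dimension and number of nodes, such that all affine coefficients (including those of $\iota,\lambda$) are bounded by $B$, the nodes are supported in $[-B,B]^k$, and $\|g_v\|_m\le B$. Countably many such sets produce all $(k,m)$-flows. So it suffices to apply Proposition 4 to each. Constants now also depend on $\mathcal K$.

By the entropy bound of [10], for $0<h<1/2$ there is a subset of $\mathcal K$ consisting of $\exp(Ch^{-k})$ *reference systems* with the following property. Every system in $\mathcal K$ has a reference system whose affine coefficients differ by at most $h^{2m}$, and whose nodes $\bar g_v$ satisfy $\|u_v\|_0\le h^m$ for $u_v=g_v-\bar g_v$. The Landau–Kolmogorov inequality gives
$$\|\partial^\alpha u_v\|_0\le Ch^{m-|\alpha|},\qquad |\alpha|\le m. \tag{11}$$
By Gronwall's inequality, the outputs $f,\bar f$ of the two systems differ by at most $Ch^m$. Taking $h=N^{-\sigma/m}$ with $s<\sigma<md/k$ proves part 1.

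In part 2 we have $m\ge2$. Let $0<\delta\le h$ satisfy $h^{2m-1}\le\delta^m$. We improve the accuracy from $h^m$ to $\delta^m$ at a small cost in the covering number.

*Linearization.* Replacing the affine coefficients by those of the reference system changes $f$ by $O(h^{2m})$. For $0\le\omega\le1$, let $f^\omega$ be the output with nodes $g_v^\omega=\bar g_v+\omega u_v$, and let $\mathbf y_v^\omega(t,\mathbf x)$ be the node inputs along the trajectory. Variation of constants gives
$$\partial_\omega f^\omega(\mathbf x)=\sum_v\int_0^1W_v^\omega(t,\mathbf x)\,u_v(\mathbf y_v^\omega(t,\mathbf x))\,dt .$$
Here $W_v^\omega$ is the gradient of the output with respect to the state at time $t$, paired with the derivative of the vector field with respect to the value of node $v$. It is bounded. It is obtained from the gradients $\nabla g_{v'}^\omega(\mathbf y_{v'}^\omega)$ by polynomial operations and a linear differential equation.

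Gronwall's inequality gives $|\mathbf y_v^\omega-\mathbf y_v^0|\le Ch^m$. By (11) and the bound on second derivatives, these gradients change by at most $Ch^{m-1}$ as $\omega$ varies. Hence $|W_v^\omega-W_v^0|\le Ch^{m-1}$. Also $|u_v(\mathbf y_v^\omega)-u_v(\mathbf y_v^0)|\le Ch^{2m-1}$. Dropping the superscript $0$, we obtain
$$f(\mathbf x)-\bar f(\mathbf x)=\sum_v\int_0^1W_v(t,\mathbf x)\,u_v(\mathbf y_v(t,\mathbf x))\,dt+O(\delta^m). \tag{12}$$
Both $W_v$ and $\mathbf y_v$ depend only on the reference system. Moreover $\|\mathbf y_v(t,\cdot)\|_m\le C$ uniformly in $t$. This follows from the chain rule and the variational equations, applied first to mollified nodes and then in the limit.

*Discretization.* Partition $\mathbb R^k$ into cubes $P$ of side $\delta$ with centers $\mathbf c_P$. At most $C\delta^{-k}$ of them meet $[-B,B]^k$, and only these matter. On such a cube,
$$u_v(\mathbf y)=\sum_{|\alpha|<m}\xi_{v,P,\alpha}\Big(\frac{\mathbf y-\mathbf c_P}{\delta}\Big)^\alpha+O(\delta^m),$$
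where $|\xi_{v,P,\alpha}|\le Ch^m$ by (11). Thus $|\boldsymbol\xi|_2^2\le C\delta^{-k}h^{2m}$.

Let $\mu_{v,Q}(P)$ be the probability that $\mathbf y_v(t,\mathbf x)\in P$ for uniform $(t,\mathbf x)\in I\times Q$. Averaging (12) over $Q$ gives
$$(\mathcal A_Nf-\mathcal A_N\bar f)_Q=\mathbf a_Q^T\boldsymbol\xi+O(\delta^m),\qquad |(\mathbf a_Q)_{v,P,\alpha}|\le C\mu_{v,Q}(P).$$
The vectors $\mathbf a_Q$ are determined by the reference system, and $|\mathbf a_Q|_1\le C$.

*Counting.* Take $M$ and $\theta$ as in Proposition 5. Call $(v,P)$ *heavy* if $\mu_{v,Q}(P)>\theta$ for some $Q$. For a heavy pair, (9) holds for $\mathbf y_v(t,\cdot)$ on a set of times of measure at least $\theta/2$. Integrating the bound of Proposition 5 in $t$ shows that there are at most $C\theta N^d$ heavy pairs.

Round the heavy coordinates of $\boldsymbol\xi$ to multiples of $\delta^m$. This changes each $\mathbf a_Q^T\boldsymbol\xi$ by $O(\delta^m)$. On the remaining coordinates, $\mathbf a_Q$ has squared Euclidean norm at most $C\theta$, and we apply Proposition 6 with $\epsilon=\delta^m$. The averages of all outputs of $\mathcal K$ are therefore covered by $e^E$ sets of diameter $C\delta^m$, where
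$$E\le C\Big(h^{-k}+\theta N^d\log(1/\delta)+\theta\,\delta^{-k}(h/\delta)^{2m}\log N\Big). \tag{13}$$

*Choice of parameters.* Choose $0<\eta<\eta_0$ such that $\sigma=md/k+\eta>s$. Let $\sigma'<md/k$ be close to $md/k$. Put
$$\delta=N^{-\sigma/m},\qquad h=N^{-\sigma'/m},\qquad \gamma=\frac{km-d}{2km},$$
and let $M$ be the largest power of two not exceeding $N^\gamma$.

We have $\eta_0<\gamma<1$ and $m(1-\gamma)=d/k+m\gamma$, so $(M/N)^m\le\delta$. Since $(2m-1)/m\ge3/2$ and $md/k>2$, we also have $h^{2m-1}\le\delta^m$ for $\sigma'$ close enough to $md/k$. Finally,
$$\theta\le CN^{-(r+2)\eta_0},\qquad \delta^{-k}(h/\delta)^{2m}=N^{d+r\eta+2(\sigma-\sigma')}.$$
As $\sigma'\to md/k$, the last exponent tends to $d+(r+2)\eta<d+(r+2)\eta_0$. We can thus fix $\sigma'$ so that every term in (13) is $o(N^d)$. Since $\delta^m=o(N^{-s})$, Proposition 4 applies. ♦

Together, the two theorems decide exactly when Vitushkin's threshold is attained.

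**Corollary 1.** *Let $s^*$ be the infimum of the $s$ for which every function in $C^s(I^d)$ is a $(k,m)$-flow. Then*
$$s^*=md/k\quad\text{if }d\ge km,\qquad\quad md/k+\eta_0\le s^*\le m^2\quad\text{if }k<d<km .$$

**Example 1.** Consider bivariate nodes with two derivatives. For $d\ge4$, every function of $d$ variables with smoothness $s>d$ is a flow. For $d=3$, a generic function with smoothness $s<3+1/384$ is not.

## 5 Optimal control

An optimality condition differentiates the nodes once. We show that the full derivative can be turned into lower smoothness of the representable functions.

**Theorem 3.** *Let $m\ge2$.*

1. *If $s>(m-1)\max\{d/k,m\}$, every $f\in C^s(I^d)$ is a $(k,m)$-feedback. One can take $T=N_t=1$, state dimension $d+3$, and a cost whose Hessian has eigenvalues in $[1/2,3/2]$ for all controls. The number of controls depends only on $d,k,m,s$.*
2. *If $s<(m-1)d/k$, the $(k,m)$-feedbacks in $C^s(I^d)$ form a meager set.*

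*In particular, the threshold is exactly $(m-1)d/k$ when $d\ge km$.*

**Remark 2.** To use (3), we would like to take $y$ to be a control. But $y$ must be smaller than $\delta_j$, while the optimal control also contains coarse levels. We therefore distribute bands of levels cyclically among several controls. The earlier bands of any one control are then so coarse that the dynamics can compute and subtract them at negligible cost.

*Proof of Theorem 3.* For part 1, rescaling the output map $\lambda$ allows us to assume that $\|f\|$ is below a small constant, chosen later. Put
$$\omega=s/\beta>1,\qquad \eta=\frac{s-(m-1)\beta}{m+1}>0,\qquad \kappa_n=2^{-\eta\omega^n},$$
and choose an integer $q$ with $\beta\omega^{1-q}\le\eta/3$. There are $q$ controls, indexed by residues $[n]$ modulo $q$. For $n\ge0$ define
$$\mathcal B_n=\{j\ge0:\omega^n\le j+1<\omega^{n+1}\},\qquad F_n=\sum_{j\in\mathcal B_n}f_j,$$
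$$u_i^*=\sum_{[n]=i}F_n,\qquad G_n=\sum_{n'<n,\ [n']=[n]}F_{n'} .$$
Then $f=\sum_iu_i^*$. By Proposition 1, for sufficiently small $\|f\|$,
$$|u^*_{[n]}-G_n|\le C\|f\|2^{-s\omega^n}=C\|f\|2^{-\beta\omega^{n+1}}\le\delta_j,\qquad j\in\mathcal B_n. \tag{14}$$

*The units.* We list units in stages $n=0,1,\dots$, each having three parts.

(a) For the levels $j$ occurring in $G_n$, list the units $(\kappa_ng^\sharp,\mathbf h)$ from (5), rescaled by $\kappa_n^{1/(3m)}$. Their values sum to $\kappa_nG_n$. These levels satisfy $j<\omega^{n-q+1}$, and $m\beta-s<\beta$. Hence $\|g^\sharp\|_m\le C2^{\beta j}\|f\|\le C\kappa_n^{-1/3}\|f\|$. The listed outer functions have norm at most $C\kappa_n^{1/3}\|f\|$.

(b) List the units of $\mathcal E_j$ for $j\in\mathcal B_n$, rescaled by $\kappa_n$. By (4), their outer functions have norm at most $C\kappa_n\|f\|$.

(c) Repeat (a) with the signs of the outer functions reversed.

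Both norms of a unit in stage $n$ are at most $C\omega^{n(m+1)}\kappa_n^{1/(3m)}$, and its position in the list satisfies $\nu\le C\omega^{n(d+2)}$. So the norms are at most $C\exp(-c\nu^{1/(d+2)})$. Proposition 3 gives $a$, $\mathbf Y$ and $\Phi$, with $\|\Phi\|_m\le C\|f\|$.

*The system.* By Proposition 3, choose smooth $w_1,w_2$ and $\mathbf c:\mathbb R\to\mathbb R^q$, independent of $f$, as follows. The function $w_1$ has integral $\ell_\nu$ over each interval $\Delta_\nu$ of kind (a) or (c), and vanishes elsewhere. The function $w_2$ does the same for kind (b). On an interval of kind (b) in stage $n$, we require $\mathbf c^T\mathbf u=\ell_\nu\kappa_nu_{[n]}$. Consider
$$\begin{aligned}
\dot{\mathbf x}&=0,\qquad \dot\tau=1,\qquad \dot z_1=w_1(\tau)\Phi(\mathbf Y(\tau,\mathbf x)),\\
\dot z_2&=\tfrac12|\mathbf u|_2^2-w_2(\tau)\,\Phi\Big(\mathbf Y(\tau,\mathbf x)+\big(\mathbf c(\tau)^T\mathbf u-a(\tau)z_1\big)\mathbf e\Big),
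\end{aligned}$$
with $\tau=z_1=z_2=0$ initially, constant control $\mathbf u$, and cost $J=z_2(1)$. This system has type $(k,m)$ and $C^2$ nodes.

The variable $z_1$ does not depend on $\mathbf u$. Hence the Hessian of $J$ differs from the identity by at most $C\|\Phi\|_2\le C\|f\|$ in operator norm. For small $\|f\|$, this is at most $1/2$ for all $\mathbf u\in\mathbb R^q$.

*The minimizer.* By (7), $z_1$ returns to zero after each stage and equals $\kappa_nG_n(\mathbf x)$ during part (b) of stage $n$. For $|\mathbf u-\mathbf u^*(\mathbf x)|_\infty\le1/2$, (7) and (14) therefore give
$$J(\mathbf x,\mathbf u)=\tfrac12|\mathbf u|_2^2-\sum_n\sum_{j\in\mathcal B_n}\sum_{(g,\mathbf h)\in\mathcal E_j}g\Big(\mathbf h(\mathbf x)+\big(u_{[n]}-G_n(\mathbf x)\big)\mathbf e\Big).$$
By (4), the series can be differentiated termwise in $\mathbf u$. By (3) and (14),
$$\partial_{u_i}J(\mathbf x,\mathbf u^*(\mathbf x))=u_i^*(\mathbf x)-\sum_{[n]=i}F_n(\mathbf x)=0 .$$
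So $\mathbf u^*(\mathbf x)$ is the unique global minimizer, and the sum of its components is $f(\mathbf x)$. Any sufficiently large ball serves as $\mathcal U$.

For part 2, divide all problems into countably many sets $\mathcal K$, as in the proof of Theorem 2. In each set also fix $N_t$, a lower bound $1/B$ for the Hessian, and a ball $\mathcal U$ with rational center and radius. Such a ball exists because the minimizers form a compact subset of the interior of the original ball.

Choose $\exp(Ch^{-k})$ reference problems within $\mathcal K$. By (11), the nodes of a problem and of its reference differ by at most $Ch^{m-1}$ in $C^1$. Their second derivatives are bounded. The variational equations and Gronwall's inequality thus give $|\nabla_UJ-\nabla_U\bar J|\le Ch^{m-1}$ on $I^d\times\mathcal U$. By strong convexity, the minimizers differ by at most $Ch^{m-1}$ as well. Take $h=N^{-\sigma/(m-1)}$ with $s<\sigma<(m-1)d/k$, and apply Proposition 4. ♦

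**Example 2.** Consider univariate $C^2$ nodes and $d\ge2$. Every function of smoothness $s>d$ is an optimal feedback. If $d<s<2d$, a generic such feedback is not the flow of any system with these nodes, whatever its dimension.

We can now state the limits on improving [1]. Call a complexity bound *uniform* if its constant stays bounded when the general nodes vary with bounded norms while the graph, affine nodes, domains, horizon and Hessian bounds are fixed.

**Corollary 2.** *Fix any family of networks and any measure of complexity that changes by at most a constant factor under fixed affine maps of the input and output. Let $d\ge km$.*

1. *A uniform bound $C\epsilon^{-\gamma}$ for flows of type $(k,m)$ implies a bound $C'\epsilon^{-\gamma}$ for the unit ball of $C^s(I^d)$ whenever $d/s<r$.*
2. *For $m\ge2$, a uniform bound for optimal feedbacks implies the same conclusion whenever $d/s<rm/(m-1)$.*

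*If complexity is the number of bits that specify the network, then $\gamma\ge r$ in the first case and $\gamma\ge rm/(m-1)$ in the second.*

*Proof.* In Theorems 1 and 3, only $\Phi$ varies as $f$ ranges over the unit ball, and its norm stays bounded. The ball has $\epsilon$-entropy at least $c\epsilon^{-d/s}$, by the bump functions used in Proposition 4. Let $d/s$ increase to the stated limit. ♦

The bounds on bits could also be obtained from simpler examples. The point of the corollary is that every lower bound for these smoothness classes, in every network model, transfers to compositional systems.

## 6 Conclusions

In dimension $d\ge km$, small nodes impose no restriction on a sufficiently smooth solution. Flows contain all of $C^s$ as soon as $d/s$ is below the feature $r$ of Kang and Gong. Optimal feedbacks do so as soon as $d/s<rm/(m-1)$. Both thresholds are exact. In dimension $k<d<km$, the geometry of the nodes imposes a further restriction on flows that the entropy count does not detect.

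Several questions remain. We have not decided the endpoints $s=md/k$ and $s=(m-1)d/k$ for $d\ge km$. For $k<d<km$, the exact thresholds are unknown, and $\eta_0$ is unlikely to be optimal. The number of controls in Theorem 3 grows as $s$ approaches the threshold; can a single control suffice? Finally, our constants depend on $d$, and our systems are artificial. Corollary 2 shows that a theory which treats physical models better than unstructured smooth functions with the same ratio must use more about them than the dimension and finite smoothness of their nodes.
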